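# Beating the Branching Dimension in Reduced Space Global Optimization with a Fixed Number of Smooth Coupling Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reduced space algorithm of Epperly and Pistikopoulos branches on $M$ variables $y$, which are coupled to the other variables by products $w^B(x)w^C(y)$. It may solve on the order of $\epsilon^{-M}$ convex programs to reach tolerance $\epsilon$. We ask whether $M$ is the true exponent. It is not, if the functions of $y$ are fixed and have Lipschitz gradients. With $q$ distinct factors $w^B$, an $\epsilon$-feasible, $\epsilon$-optimal point can be found with exponent $\frac M2+\frac{qM}{2(q+M+1)}$, up to logarithms. For bilinear programs any exponent above $q+M-\sqrt{q^2+M^2}$ suffices. These bounds count convex subproblems. A smaller saving is obtained with nearly linear auxiliary work. For deterministic methods that see the convex constraints only through subproblems, we show that the optimal exponent tends to $M$ as $q\to\infty$, and that for bilinear programs it need not be a multiple of $1/2$.

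**Key words:** Global optimization, reduced space, bilinear programming, centerpoint, oracle complexity

## 1. Introduction

One way to shorten a branch and bound search is to subdivide only some of the variables. Sherali and Alameddine [14] showed that a bilinear program can be solved by branching on its smaller side, and bipartite structure continues to guide the design of branching rules [6]. Epperly and Pistikopoulos [7] extended the idea to sums of products $w^B(x)w^C(y)$, branching only on $y\in R^M$.

Kannan and Barton [10] analyzed the convergence order of this scheme, which is in general one. A covering argument then gives $O(\epsilon^{-M})$ relaxations. For smooth data, subdividing the ranges of the $q$ factors $w^B$ as well gives $O(\epsilon^{-(q+M)/2})$. We know of no better bound for this class than the smaller of the two, and of none better than $\epsilon^{-\min(q,M)}$ for general bilinear constraints. For a single quadratic objective with $k$ negative eigenvalues, Vavasis [15] obtains the exponent $k/2$; see [5] for recent work. In each case the exponent is a dimension or half of one.

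Is the dimension of the reduced space the intrinsic cost of these problems? Let $\alpha(q,M)$ be the best exponent for the number of convex subproblems when the functions of $y$ have Lipschitz gradients, and let $\beta(q,M)$ be its bilinear counterpart (Definition 2). For $q,M\ge1$ we prove

$$\alpha(q,M)\le \frac M2+\frac{qM}{2(q+M+1)}<\min\Big\{M,\frac{q+M}2\Big\},\tag{1}$$

$$\beta(q,M)\le q+M-\sqrt{q^2+M^2}<\min\{q,M\}.\tag{2}$$

With $n$ variables on each side of a bilinear program, the exponent thus falls from $n$ to less than $0.586n$, against a lower bound of $n/2$. We also prove

$$\beta(2,2)=1,\qquad \frac12<\beta(q,1)\le\frac q{q+1}\quad(q\ge2),\qquad \lim_{q\to\infty}\beta(q,M)=M.$$

So the exponent $M$ is optimal in the limit of many coupling terms, but not for any fixed number of them.

The main algorithm is a centerpoint cutting plane method. Basu and Oertel [4] developed such methods for convex minimization over a nonconvex set, and bounded their progress by the Helly number of that set. For the sets arising here this number is generally infinite. The new ingredient is a centerpoint theorem in which the point may miss the set by $\epsilon$.

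Section 2 defines the problem and the cost model, and Section 3 constructs the centerpoints. Section 4 states two algorithms, which are analyzed in Section 5. Section 6 gives the examples behind the lower bounds. The appendix contains the argument for (2).

## 2. Problem Definition

Let $X$ be a compact box of any dimension and let $Y=[0,1]^M$.

**Problem (P1)**

$$\min_{x\in X,\ y\in Y}\ w_0(x,y)\quad\text{s.t.}\quad g(x,y)\le0,\quad w_j(x,y)\le0\quad(j=1,\dots,H),$$

where

$$w_j(x,y)=w_j^A(x)+\sum_{i=1}^q w_i^B(x)\,w^C_{ji}(y)+w_j^D(y).$$

**Conditions**

1. $g$, $w_j^A$ and $w_i^B$ are convex and continuous.
2. For each $i$, either $w_i^B$ is affine or $w^C_{ji}\ge0$ on $Y$ for all $j$.
3. $w^C_{ji}$ and $w_j^D$ have Lipschitz gradients.

The form of $w_j$ and the convexity and sign requirements come from [7]. Condition 3 strengthens the continuity assumed there. The problem is *bilinear* if all $w^C_{ji}$ and $w^D_j$ are affine. After shifting and scaling we may assume $0\le w_i^B\le1$.

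We now separate the convex part of P1 from the rest. Put $U=[0,1]^q$, $d=q+M+H+1$, and

$$F_j(u,y)=\sum_i u_iw^C_{ji}(y)+w^D_j(y),\qquad \Sigma=\{(u,y,F(u,y)):u\in U,\ y\in Y\}\subset R^d.$$

We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm. Let $L\ge1$ be a Lipschitz constant for $F$ and for $D_yF$, in the maximum norm and its operator norm. The *residual* of $\zeta=(u,y,z)$ is

$$\operatorname{res}\zeta=|z-F(u,y)|.$$

It is $(1+L)$-Lipschitz.

For a level $\theta$, let $C$ consist of the points $(u,y,z)\in U\times Y\times R^{H+1}$ for which some $x\in X$ satisfies

$$g(x,y)\le0,\quad w^B_i(x)\le u_i,\quad w_0^A(x)+z_0\le\theta,\quad w_j^A(x)+z_j\le0\quad(j\ge1),$$

with $w_i^B(x)=u_i$ whenever $w^B_i$ is affine. The set $C$ is closed and convex. Condition 2 gives $w_j(x,y)\le w_j^A(x)+F_j(u,y)$ for such $x$. Hence $C$ meets $\Sigma$ exactly when P1 has a feasible point of value at most $\theta$. Also, a point of $C$ with residual at most $\epsilon$ yields $(x,y)$ with $g\le0$, $w_0\le\theta+\epsilon$ and $w_j\le\epsilon$ for $j\ge1$.

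Bisection on $\theta$ therefore reduces P1, at the cost of a logarithmic factor, to the following problem. Throughout, $0<\epsilon\le1/2$.

**Problem (P2).** Given $F$ and a closed convex set $C\subset U\times Y\times R^{H+1}$, either find $\zeta\in C$ with $\operatorname{res}\zeta\le\epsilon$, or correctly declare that $C\cap\Sigma=\emptyset$.

DEFINITION 1. A *subproblem* is the minimization over $C$ of a lower semicontinuous convex function, possibly taking the value $+\infty$, chosen by the algorithm. The answer is the optimal value and, if one exists, an arbitrary minimizer.

A subproblem is a convex program in $(x,u,y,z)$. Testing whether a node relaxation of [7] has value at most $\theta$ is a subproblem.

DEFINITION 2. $\alpha(q,M)$ is the infimum of the numbers $\gamma$ with the following property. For every $F$ as above, some deterministic algorithm that accesses $C$ only through subproblems solves P2 for all $C$ with $O(\epsilon^{-\gamma})$ subproblems. $\beta(q,M)$ is the same infimum over bilinear $F$.

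The constants in all upper bounds depend on $F$, but not on $C$ or on the dimension of $x$. Clearly $\beta\le\alpha$, and $\beta(q,M)=\beta(M,q)$.

Without domain reduction, the algorithm of [7] can need $\Omega(\epsilon^{-M})$ nodes. Consider minimizing $\|x\|^2-x^{\mathrm T}y$ subject to $x=y$ on unit cubes. The objective vanishes on the feasible set. If a box in $Y$ meets $[\frac13,\frac23]^M$ and has sides $h_j$, its relaxation has value at most $-\sum h_j/12$ at the center. Such a box is fathomed only when all its sides are $O(\epsilon)$.

## 3. Deep Points

Let $P\subset\Sigma$ be finite and nonempty. The *depth* of a point $\zeta$ is the least number of points of $P$ in a closed halfspace containing $\zeta$.

DEFINITION 3. $\gamma$ is a *depth exponent* for $F$ if there is a constant $\kappa$ such that, for every $P$ and every $\eta\in(0,1]$, one can construct $\zeta\in\operatorname{conv}P$ with residual at most $\kappa\eta$ and depth at least $\eta^\gamma|P|/\kappa$.

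A family $(\zeta_k)$ is *derived* if $\zeta_k\in\operatorname{conv}P_k$ for pairwise disjoint sets $P_k\subset P$. We use Rado's centerpoint theorem [13]: the convex hull of any family of $n$ points in $R^d$ contains a point such that every closed halfspace containing it contains at least $n/(d+1)$ members. A halfspace containing $\zeta_k$ contains a point of $P_k$. So the centerpoint of a derived family of $n$ members has depth at least $n/(d+1)$.

Taking the centerpoint of the most populated $y$-cube of side $\eta$ shows that $M$ is a depth exponent. To do better, we first move the points so that their $y$ coordinates coincide more often. The next lemma shows that a point can travel much farther than $\eta$ if it moves toward a suitable partner.

LEMMA 1. *Let $\zeta=(u,y,z)=\sum\lambda_k\zeta_k$ be a convex combination of points $\zeta_k=(u^k,y^k,z^k)$ with residuals at most $e$. Suppose that*

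$$|u^k-u^l|\le\rho\quad\text{and}\quad|y^k-y^l|\le\rho\qquad\text{for all }k,l.\tag{3}$$

*Then $\operatorname{res}\zeta\le e+L\rho\sum\lambda_k|y^k-y|$. If $F$ is bilinear, the second inequality in (3) may be dropped.*

*Proof.* We have

$$F(u^k,y^k)-F(u^k,y)=D_yF(u,y)(y^k-y)+E_k,\qquad |E_k|\le L\rho|y^k-y|.$$

For bilinear $F$ this uses only the first inequality in (3), because $D_yF$ does not depend on $y$. Average with the weights $\lambda_k$. The linear terms cancel, and $\sum\lambda_kF(u^k,y)=F(u,y)$ because $F$ is affine in $u$. □

LEMMA 2. *Let a derived family of $n$ members, with residuals at most $e$, be split into at most $T$ classes. Suppose each class satisfies the hypothesis of Lemma 1. For any $h>0$, one can construct one of the following.*

(a) *A point of depth at least $n/(2T(d+1))$ and residual at most $e+L\rho h$.*

(b) *An index $j$ and a derived family of at least $n/(4M)$ members, all with $y_j\in h\mathbb Z$ and residual at most $e+2L\rho h$. Each new member lies on a segment between two members of one class whose coordinates $y_j$ differ.*

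*Proof.* In each class, choose a maximal collection of disjoint pairs with $|y-y'|\ge h$.

Suppose at least $n/2$ members are unpaired. Some class then has at least $n/(2T)$ unpaired members, and their $y$ parts differ by less than $h$. By Lemma 1, their centerpoint satisfies (a).

Otherwise there are at least $n/4$ pairs. For some $j$, at least $n/(4M)$ of them have $|y_j-y_j'|=|y-y'|\ge h$. For such a pair $\zeta,\zeta'$, there is $\tau\in[0,1]$ with $\tau|y-y'|\le h$ such that $(1-\tau)\zeta+\tau\zeta'$ has its coordinate $y_j$ in $h\mathbb Z$. The sum in Lemma 1 equals $2\tau(1-\tau)|y-y'|\le2h$. The pairs are disjoint, so the new points form a derived family. □

In case (b), a coordinate that was constant on each class takes no new values, and $y_j$ is not such a coordinate. The lemma can therefore be applied repeatedly.

LEMMA 3. *Put $\gamma_m=\frac m2+\frac{qm}{2(q+m+1)}$. Then $\gamma_M$ is a depth exponent for $F$.*

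*Proof.* We have $\gamma_0=0$ and

$$(q+m+1)\gamma_m=\tfrac12m(2q+m+1)=(q+m)(1+\gamma_{m-1}).$$

Hence the numbers

$$\rho_m=\eta^{\gamma_m/(q+m)},\qquad h_m=\eta^{\gamma_m-\gamma_{m-1}}$$

lie in $(0,1]$ and satisfy $\rho_mh_m=\eta$.

Start from $P$ and perform stages $m=M,\dots,1$. At the start of stage $m$, there are $M-m$ coordinates of $y$ that lie on the grids $h_M\mathbb Z,\dots,h_{m+1}\mathbb Z$. Classify the members by the exact values of these coordinates, and by cubes of side $\rho_m$ in the other $q+m$ coordinates of $(u,y)$. The number of classes is at most

$$2^{q+M}\eta^{-(\gamma_M-\gamma_m)}\rho_m^{-(q+m)}=2^{q+M}\eta^{-\gamma_M}.$$

Apply Lemma 2 with $\rho_m$ and $h_m$. In case (a), stop. In case (b), one more coordinate lies on a grid. Throughout, the family has at least $(4M)^{-M}|P|$ members and all residuals are at most $2LM\eta$. So case (a) gives the required point.

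If case (a) never occurs, $y$ finally takes at most $2^M\eta^{-\gamma_M}$ values. Take the centerpoint of the members with the most frequent value. Its residual is at most $2LM\eta$, since $F$ is affine for fixed $y$, and it has the required depth. □

When $F$ is bilinear, $u$ and $y$ can exchange roles. A coarse grid on one side then helps to produce a coarser grid on the other. The appendix analyzes this alternation and proves the following.

LEMMA 4. *Let $F$ be bilinear and $q,M\ge1$. Every $\gamma>q+M-\sqrt{q^2+M^2}$ is a depth exponent. So is every $\gamma>q/(q+1)$ when $M=1$, and every $\gamma>1$ when $q=M=2$.*

## 4. Algorithms

Both algorithms stop at once if a subproblem reveals that $C$ is empty. The first uses a depth exponent $\gamma$ with its constant $\kappa$.

ALGORITHM 1. Deep point cutting planes

**Step 1.** Set $\eta=\epsilon/(\kappa+1+L)$. Using a grid in $U\times Y$, choose $P\subset\Sigma$ of size $O(\eta^{-q-M})$ such that every point of $\Sigma$ is within Euclidean distance $\eta$ of $P$.

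**Step 2.** If $P=\emptyset$, declare $C\cap\Sigma=\emptyset$. Otherwise construct $\zeta$ as in Definition 3.

**Step 3.** Find the Euclidean projection $\pi$ of $\zeta$ on $C$. If $\|\zeta-\pi\|\le\eta$, return $\pi$.

**Step 4.** Delete from $P$ every $\xi$ with $\langle\zeta-\pi,\xi-\zeta\rangle\ge0$, and go to Step 2.

Only Step 3 involves $x$. For fixed $F$, the other steps take polynomially many arithmetic operations and evaluations of $F$ in $1/\epsilon$. This auxiliary work can exceed $\epsilon^{-M}$.

The second algorithm saves fewer subproblems but has little auxiliary work. It is a reduced space branch and bound method with an extra fathoming test, which combines Benders-type cuts [8] from different nodes. We state it for $M=1$.

For an affine function $\ell$ on $R^d$ with unit gradient, put $\psi(u,y)=\ell(u,y,F(u,y))$. Let $K\ge1$ bound both $|\partial_y\psi|$ and the Lipschitz constant of $\partial_y\psi$ in $y$, for all such $\ell$. The slice $\Sigma_t=\Sigma\cap\{y=t\}$ is compact and convex.

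ALGORITHM 2. Branch and bound with paired cuts

**Step 1.** Set $\eta=\epsilon/(1+L)$ and $h=1$. Start with the list containing $[0,1]$.

**Step 2.** For the midpoint $t$ of each listed interval, minimize over $C$ the Euclidean distance to $\Sigma_t$. If it is at most $\eta$, return the minimizer. Otherwise the closest pair gives an affine $\ell_t$ with unit gradient such that $\ell_t\le0$ on $C$ and $\ell_t>\eta$ on $\Sigma_t$. Record the affine function $s_t(u)=\partial_y\psi_t(u,t)$.

**Step 3.** Set $\rho=\eta/(2Kh)$. If $\rho\ge1$, declare $C\cap\Sigma=\emptyset$.

**Step 4.** Classify the intervals by rounding $t$ down to a multiple of $\rho$, and the $q+1$ coefficients of $s_t$ down to multiples of $\rho/(q+1)$. In each class, fathom all intervals except the leftmost and the rightmost.

**Step 5.** Bisect the remaining intervals, halve $h$, and go to Step 2.

For $M>1$, run the algorithm in $y_1$ for each point of a grid in $(y_2,\dots,y_M)$. Choose the grid, of size $O(\eta^{1-M})$, so that every point of $\Sigma$ is within distance $\eta/2$ of a point of $\Sigma$ over one of these lines. Declare $C\cap\Sigma=\emptyset$ if no run returns a point.

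## 5. Convergence Proofs

THEOREM 1. *If $\gamma$ is a depth exponent, Algorithm 1 solves P2 with $O(\epsilon^{-\gamma}\log(1/\epsilon))$ subproblems. Consequently (1) and (2) hold, $\beta(q,1)\le q/(q+1)$, and $\beta(2,2)\le1$.*

*Proof.* A returned point lies in $C$ and has residual at most $\kappa\eta+(1+L)\eta=\epsilon$.

Every $c\in C$ satisfies $\langle\zeta-\pi,c-\pi\rangle\le0$. So each deleted point is at distance at least $\|\zeta-\pi\|>\eta$ from $C$. If all of $P$ is deleted, $C$ therefore misses $\Sigma$.

The halfspace in Step 4 contains $\zeta$, so it removes at least a fraction $\eta^\gamma/\kappa$ of the current set. There are thus at most $1+\kappa\eta^{-\gamma}\ln|P|$ subproblems, with $P$ the initial set. Lemmas 3 and 4 give the remaining claims. □

THEOREM 2. *Algorithm 2 solves P2 with $O(\epsilon^{-M+1/(q+3)})$ subproblems. Per subproblem it uses $O(\log(1/\epsilon))$ further arithmetic operations and evaluations of $F$ and $D_yF$.*

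*Proof.* A returned point has residual at most $(1+L)\eta=\epsilon$. We show that if a run on a line returns no point, then every point of $\Sigma$ over that line is farther than $\eta/2$ from $C$. This proves correctness for every $M$. It suffices to find, for each $(u,y)$, a convex combination of the functions $\psi_t$ that exceeds $\eta/2$ there.

If $y$ lies in an interval that is still listed when $\rho\ge1$, then $\psi_t(u,y)>\eta-Kh\ge\eta/2$.

Otherwise $y$ lies in an interval with midpoint $t$ that was fathomed in Step 4. By symmetry assume $y\ge t$. Let $t'=t+\delta$ be the rightmost midpoint of the class, so $h\le\delta\le\rho$. Write $y=t+\tau\delta$, with $0\le\tau\delta\le h/2$. Expand $\psi_t$ at $t$ and $\psi_{t'}$ at $t'$. Since $|s_t-s_{t'}|\le\rho$ on $U$,

$$\begin{aligned}(1-\tau)\psi_t(u,y)+\tau\psi_{t'}(u,y)&>\eta+\tau(1-\tau)\delta\,\big(s_t(u)-s_{t'}(u)\big)-K\tau(1-\tau)\delta^2\\&\ge\eta-\tfrac h2(\rho+K\rho)\ \ge\ \eta/2.\end{aligned}$$

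For $\rho<1$ there are $O(\rho^{-q-2})$ classes. Hence the number of intervals of length $h/2$ is

$$O\big(\min\{h^{-1},(h/\eta)^{q+2}\}\big).$$

Summing over dyadic $h$ gives $O(\eta^{-(q+2)/(q+3)})$ subproblems per line, and there are $O(\eta^{1-M})$ lines. The classes are found by sorting, and $\ell_t$ is found by projection on a polytope of fixed size. □

## 6. Examples

The examples in this section prove the following lower bounds.

THEOREM 3. *For all $q$, $\alpha(q,M)\ge M/2$. If $q\ge M$ then $\beta(q,M)\ge M/2$, with strict inequality if $q>M$. There is an absolute constant $c$ such that*

$$\beta(q,M)\ge M\big(1-ck^{-1/3}\log k\big)\qquad\text{whenever }k=\lfloor q/M\rfloor\ge2.$$

In all examples $C$ is a polytope. They are therefore feasibility problems of the form P1, with $x=(u,z)$, linear constraints, and the equations $z=F(u,y)$.

### 6.1. HIDDEN SOLUTIONS

The next lemma combines a standard adversary argument (compare [3]) with a midpoint argument in the style of [12].

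LEMMA 5. *Let $\xi_1,\dots,\xi_n\in\Sigma$, with $n\ge2$. Suppose every convex combination of them with all weights at most $1/2$ has residual greater than $\epsilon$. Then P2 requires at least $n$ subproblems in the worst case.*

*Proof.* Let $C_0$ be the set of these combinations, and let $C_i=\operatorname{conv}(C_0\cup\{\xi_i\})$.

For $i\ne j$, every segment from $C_i$ to $C_j$ meets $C_0$. Indeed, write its ends as $(1-s)c+s\xi_i$ and $(1-t)c'+t\xi_j$ with $c,c'\in C_0$. At some point of the segment the displayed coefficients of $\xi_i$ and $\xi_j$ are equal. That point is a convex combination of $c$, $c'$ and $(\xi_i+\xi_j)/2\in C_0$.

On $C_0$ the algorithm must declare disjointness. If a subproblem with objective $\phi$ has value $v$ on $C_0$, the convex set $\{\phi<v\}$ misses $C_0$. It therefore meets at most one $C_i$, and the answer given for $C_0$ is valid for all the others. After fewer than $n$ subproblems, all answers are valid for some $C_i$, which meets $\Sigma$. □

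For $F=\|y\|^2$, the residual of a combination is the variance of $y$. A grid of spacing $3\sqrt\epsilon$ in $Y$ then satisfies the hypothesis, which gives $\alpha(q,M)\ge M/2$.

From now on $F(u,y)=uy^{\mathrm T}$. The residual of a combination is now $\max_{i,j}|\operatorname{Cov}(u_i,y_j)|$.

DEFINITION 4. A *sweep* of length $n$ and margin $\mu$ in $R^k$ consists of points $u^1,\dots,u^n\in[0,1]^k$ and affine functions $\Lambda_1,\dots,\Lambda_n$, with gradients of $\ell_1$ norm at most one, such that

$$\Lambda_t(u^s)\le-\mu\quad(s\le t),\qquad \Lambda_t(u^s)\ge\mu\quad(s>t).$$

The space $R^k$ has *sweeps of order $\delta$* if it has sweeps of every length $n$ with margin $\Omega(n^{-\delta})$.

Equally spaced points show that $R^1$ has sweeps of order one.

LEMMA 6. *If $R^{k_j}$ has sweeps of order $\delta_j$ for $j=1,\dots,M$, and $\sum k_j\le q$, then $\beta(q,M)\ge\sum_j1/(1+\delta_j)$.*

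*Proof.* For small $\epsilon$, choose sweeps with lengths $n_j=\Theta(\epsilon^{-1/(1+\delta_j)})$ and margins $\mu_j>4Mn_j\epsilon$. For each multi-index $(s_1,\dots,s_M)$, form a point of $\Sigma$ as follows. Put $y_j=s_j/n_j$, let the $j$th block of $u$ be point $s_j$ of sweep $j$, and set any unused coordinates to zero.

Consider a distribution on the multi-indices with no atom above $1/2$. By the union bound, there is $j$ such that no value of $s_j$ has probability above $1-1/(2M)$. Let $\bar y=Ey_j$ and $t=\lfloor n_j\bar y\rfloor$. At most one value of $s_j$ has $|y_j-\bar y|<1/(2n_j)$. Applying $\Lambda_t$ from sweep $j$ to block $j$ gives

$$E\big[\Lambda_t\cdot(y_j-\bar y)\big]\ge\mu_j\,E|y_j-\bar y|\ge\frac{\mu_j}{4Mn_j}>\epsilon.$$

The left side is at most $\max_i|\operatorname{Cov}(u_i,y_j)|$. So Lemma 5 applies with $\prod n_j$ points. □

### 6.2. A PLANAR EXAMPLE

For triples $\omega=(p,v,z)\in R^{k-1}\times R^{k-1}\times R$, define

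$$G(\omega,\omega')=z'-z-p\cdot(v'-v).$$

Call $\omega_1,\dots,\omega_n$ a *chain* with margin $\mu$ if $G(\omega_t,\omega_s)\operatorname{sgn}(s-t)\ge\mu$ for all $s\ne t$. Take the points $(v_s,z_s)$ and the functions $z-z_t-p_t\cdot(v-v_t)-\mu/2$. If the triples lie in a fixed bounded set, rescaling turns these into a sweep of margin $\Omega(\mu)$.

The function $G$ is invariant under Heisenberg translations. The curve below is of the kind used to construct irregular vertical curves in the Heisenberg group [2, 11].

LEMMA 7. *$R^2$ has sweeps of some order $\delta<1$.*

*Proof.* Let $\frac12<r\le\frac35$, $\lambda=4r^2>1$, and $n\ge1$. Put $p_k(t)=-r^k\cos4^kt$ and $v_k(t)=r^k\sin4^kt$. Define $\omega(t)=(p,v,z)$ by

$$p=\sum_{k=0}^np_k,\qquad v=\sum_{k=0}^nv_k,\qquad z(t)=\frac{\lambda^{n+1}t}{2(\lambda-1)}+\int_0^tp\,dv.$$

Sample at the points $i4^{-n}$, $1\le i\le4^n$. For two distinct sample points $t,s$, put $\Delta=s-t$. Choose $l\in\{1,\dots,n\}$ with $4^{-l}\le|\Delta|<4^{1-l}$. Then

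$$G(\omega(t),\omega(s))=\frac{\lambda^{n+1}\Delta}{2(\lambda-1)}+\sum_{j,k}I_{jk},\qquad I_{jk}=\int_t^s\big(p_j-p_j(t)\big)\,dv_k.$$

In the estimates that follow, all implied constants are absolute. Put $m_k=r^k\min\{1,4^k|\Delta|\}$. Summing two geometric series gives $\sum m_k=O(r^l)$. Between $t$ and $s$, the functions $p_k$ and $v_k$ have oscillation at most $2m_k$. If $k<l$, they have total variation at most $m_k$.

It follows that $|I_{jk}|\le2m_jm_k$ if $k<l$. Integration by parts gives the same bound if $j<l$. If $j,k\ge l$, then

$$I_{jk}=-r^{j+k}4^k\int_t^s\cos4^j\tau\,\cos4^k\tau\,d\tau+O(m_jm_k).$$

For $j\ne k$ this is $O(m_jm_k)$, because $|4^k\pm4^j|\ge\frac34\,4^k$. For $j=k$ it is $-\frac12\lambda^k\Delta+O(m_k^2)$. Summation gives

$$G(\omega(t),\omega(s))=\frac{\lambda^l\Delta}{2(\lambda-1)}+O(r^{2l}),\qquad r^{2l}\le\lambda^l|\Delta|<4r^{2l}.\tag{4}$$

Fix $r$ so close to $1/2$ that (4) implies $G\operatorname{sgn}\Delta\ge r^{2l}\ge r^{2n}$. By (4), $G$ is bounded independently of $n$. So are $p$ and $v$, and hence so are the differences of $z$ at the sample points. Subtracting a constant from $z$, we obtain uniformly bounded chains of length $4^n$ and margin $r^{2n}$. Initial segments supply the other lengths. The order is $\delta=\log_2(1/r)<1$. □

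### 6.3. MANY COUPLING TERMS

We use the Johnson–Lindenstrauss lemma [9] in the following form. Any $m\ge2$ unit vectors can be replaced by vectors in dimension $O(\sigma^{-2}\log m)$ so that all inner products, including squared norms, change by at most $\sigma$. Its use to represent the greater-than relation in low dimension is known from the study of approximate rank; see [1].

LEMMA 8. *For $k\ge2$, $R^k$ has sweeps of order $O(k^{-1/3}\log k)$.*

*Proof.* Order one is always available, so assume $k$ is large. Take orthonormal vectors $e_b$ indexed by the binary strings $b$ of length at most $n$. For strings $s,t$ of length $n$, ordered lexicographically, define the unit vectors

$$v_s=\frac1{\sqrt n}\sum_{i=1}^ne_{s_1\dots s_i},\qquad p_t=\frac1{\sqrt n}\sum_{i=1}^n(2t_i-1)\,e_{t_1\dots t_{i-1}(1-t_i)}.$$

Only the first position where $s$ and $t$ differ contributes to $p_t\cdot v_s$. Thus $-p_t\cdot(v_s-v_t)=\operatorname{sgn}(s-t)/n$.

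Apply the Johnson–Lindenstrauss lemma with $\sigma=1/(4n)$ and halve the vectors. We get a chain $\omega_s=(p_s,v_s,0)$ of length $2^n$ and margin $\mu=1/(8n)$, with $\|p_s\|,\|v_s\|\le1$. Its vectors fit in $R^{k-1}$ for some $n=\Theta(k^{1/3})$.

We now iterate without raising the dimension. Put $r=\mu/20$ and

$$\Gamma_s(p,v,z)=(p_s+rp,\ v_s+rv,\ r^2z+r\,p_s\cdot v).$$

Each $\Gamma_s$ preserves the region $\|p\|,\|v\|\le2$, $|z|\le1$. It maps this region to within $2r$, $2r$ and $3r$ of the three components of $\omega_s$. For $\omega,\omega'$ in the region, substitution gives

$$G(\Gamma_s\omega,\Gamma_s\omega')=r^2G(\omega,\omega'),\qquad |G(\Gamma_t\omega,\Gamma_s\omega')-G(\omega_t,\omega_s)|\le18r.$$

Hence the images of a chain of margin $\mu'$, concatenated in the order of $s$, form a chain of margin $\min\{r^2\mu',2r\}$. By induction there are uniformly bounded chains of length $2^{ni}$ and margin $r^{2i}$ for all $i\ge1$. The order is $2\log_2(160n)/n$. □

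*Proof of Theorem 3.* The bound on $\alpha$ was shown after Lemma 5. Lemma 6 with all $k_j=1$ gives $\beta\ge M/2$. If $q>M$, take $k_1=2$ instead and use Lemma 7. For the last claim, take all $k_j=k$ and use Lemma 8. □

## 7. Conclusions

For a fixed set of smooth coupling terms, the number of branching variables always overstates the exponent of the number of convex subproblems needed. Theorems 1 and 3 give the exact values $\beta(1,1)=1/2$ and $\beta(2,2)=1$, each half the reduced space exponent. They also give $1/2<\beta(2,1)\le2/3$. So with only the two products $u_1y$ and $u_2y$, the exponent is already neither a dimension nor half of one.

The exact exponents are not determined in general. In particular, we do not know whether $\beta(n,n)=n/2$ for $n\ge3$. Nor do we know whether the bounds of Theorem 1 can be reached with as little auxiliary work as in Theorem 2.

## Appendix

### A. Proof of Lemma 4

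Fix $\gamma>0$. A *pattern* is a pair $(A,B)$ of lists of numbers in $[0,1]$, with at most $q$ and $M$ entries respectively. A family *fits* the pattern if the entries $a\in A$ and $b\in B$ can be assigned distinct coordinates of $u$ and of $y$, the same for all members, that lie in $\eta^a\mathbb Z$ and $\eta^b\mathbb Z$.

The pattern is *attainable* if there is $\kappa$ such that, for all $P$ and $\eta$, one can construct either the point required by Definition 3, or a fitting derived family of at least $|P|/\kappa$ members with residuals at most $\kappa\eta$. The following rules hold, as do their mirror images with $u$ and $y$ exchanged.

1. The empty pattern is attainable, and deleting entries preserves attainability.
2. Suppose $(A,B)$ is attainable, $|B|<M$, $b\in[0,1]$, and $\sum A+\sum B+(q-|A|)(1-b)\le\gamma$. Then the pattern remains attainable when $b$ is appended to $B$.
3. If $(\emptyset,B)$ is attainable and $\sum B+M-|B|\le\gamma$, then $\gamma$ is a depth exponent.

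Rule 1 is immediate. For rule 2, classify by the gridded coordinates and by cubes of side $\rho=\eta^{1-b}$ in the other coordinates of $u$. There are $O(\eta^{-\gamma})$ classes, and Lemma 2 applies with $h=\eta^b$. For rule 3, classify by the gridded coordinates and by cubes of side $\eta$ in the other coordinates of $y$. Take the centerpoint of the largest class, and use Lemma 1 with $\rho=1$.

*Alternation.* Call $a\in[0,1]^q$ attainable if its entries below one form an attainable pattern $(A,\emptyset)$. Define attainability of $b\in[0,1]^M$ likewise. Given $a$, define $b=Ta$ recursively: $b_j$ is the least $t\in[0,1]$ with

$$\sum_{m<j}b_m+\sum_i\min\{a_i,1-t\}\le\gamma,$$

and $b_j=1$ if there is none. Then $b_1\le\dots\le b_M$. By induction on $j$, the map $T$ preserves the coordinatewise order.

If $a$ is attainable, so is $Ta$. To see this, treat in turn each $j$ with $b_j<1$. Keep only the entries $a_i<1-b_j$, and append $b_j$ by rule 2. The kept lists shrink as $j$ grows, so no deleted entry is needed again.

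Let $T'$ be the mirror image of $T$. Start from $a^0=(1,\dots,1)$ and put $b^k=Ta^k$ and $a^{k+1}=T'b^k$. All these vectors are attainable. Since $a^1\le a^0$, they decrease to limits $a$ and $b$.

Suppose that $\gamma$ is not a depth exponent. Rule 3 then gives $\sum a_i\ge\gamma$ and $\sum b_j\ge\gamma$. Minimality in the definition of $T$ gives, in the limit,

$$\sum_{m<j}b_m+\sum_i\min\{a_i,1-b_j\}\ge\gamma\qquad\text{whenever }b_j>0,\tag{5}$$

together with the mirror inequality.

*The special cases.* If $M=1$, then $b_1\ge\gamma$ and $q(1-b_1)\ge\gamma$, so $\gamma\le q/(q+1)$. If $q=M=2$ and $\gamma>1$, then $a_1,b_1>0$. Now (5) and its mirror image give $a_1+1-b_1\ge\gamma$ and $b_1+1-a_1\ge\gamma$, whose sum contradicts $\gamma>1$.

*The general case.* For $0<t<1$ we have

$$\sum_{b_m<t}b_m+\sum_i\min\{a_i,1-t\}\ge\gamma.\tag{6}$$

This follows from (5) for the first $j$ with $b_j\ge t$, or from $\sum b_m\ge\gamma$ if there is no such $j$. Define

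$$\Phi(t)=\min\Big\{\gamma,\sum_m\min\{b_m,t\}\Big\},\qquad\Psi(t)=\min\Big\{\gamma,\sum_i\min\{a_i,1-t\}\Big\},$$

and $S=\Phi+\Psi-\gamma$. These functions are piecewise linear and concave. Outside a finite set,

$$t\Phi'(t)\le S(t),\qquad-(1-t)\Psi'(t)\le S(t).\tag{7}$$

The first inequality is (6) where $\Phi,\Psi<\gamma$. Where $\Phi=\gamma$ it holds because $\Phi'=0$. Where $\Psi=\gamma$ it holds because $\Phi$ is concave and $\Phi(0)=0$. The second inequality is symmetric.

Moreover $S(0)=S(1)=0$ and $S(t)\le\min\{Mt,q(1-t)\}$. So $S(t)/(t(1-t))$ extends continuously to $[0,1]$. Let $c$ be its maximum, attained at $s$. Then $c(1-s)\le M$ and $cs\le q$. By (7),

$$\Phi'(t)\le\min\{M,c(1-t)\},\qquad-\Psi'(t)\le\min\{q,ct\}.$$

In particular $c>0$, since $\Phi(1)=\gamma$. Using $\Phi(0)=\Psi(1)=0$, we obtain

$$\begin{aligned}\gamma=\Phi(s)+\Psi(s)-S(s)&\le\int_0^s\min\{M,c(1-t)\}\,dt+\int_s^1\min\{q,ct\}\,dt-cs(1-s)\\&=\frac{c^2-(c-M)_+^2-(c-q)_+^2}{2c}.\end{aligned}$$

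The last expression increases in $c$ up to $\max\{q,M\}$. Beyond that point it equals

$$q+M-\frac c2-\frac{q^2+M^2}{2c}\le q+M-\sqrt{q^2+M^2}.$$

Hence every larger $\gamma$ is a depth exponent. □

## References

1. N. Alon, T. Lee, A. Shraibman, and S. Vempala. The approximate rank of a matrix and its algorithmic applications. In *Proceedings of STOC*, 2013.
2. G. Antonelli and R. Young. Vertical curves and vertical fibers in the Heisenberg group. Preprint, 2024.
3. A. Basu, H. Jiang, P. Kerger, and M. Molinaro. Information complexity of mixed-integer convex optimization. arXiv:2308.11153, 2023.
4. A. Basu and T. Oertel. Centerpoints: A link between optimization and convex geometry. *SIAM Journal on Optimization*, 27:866–889, 2017.
5. A. Del Pia. Rational Jacobi rotations and the complexity of approximating mixed integer quadratic programming. arXiv:2607.29386, 2026.
6. S. S. Dey, A. Santana, and Y. Wang. New SOCP relaxation and branching rule for bipartite bilinear programs. arXiv:1803.09266, 2018.
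7. T. G. W. Epperly and E. N. Pistikopoulos. A reduced space branch and bound algorithm for global optimization. *Journal of Global Optimization*, 11:287–311, 1997.
8. A. M. Geoffrion. Generalized Benders decomposition. *Journal of Optimization Theory and Applications*, 10:237–260, 1972.
9. W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26:189–206, 1984.
10. R. Kannan and P. I. Barton. Convergence-order analysis of branch-and-bound algorithms for constrained problems. *Journal of Global Optimization*, 71:753–813, 2018.
11. A. Kozhevnikov. *Propriétés métriques des ensembles de niveau des applications différentiables sur les groupes de Carnot*. PhD thesis, Université Paris-Sud, 2015.
12. M. Lubin, J. P. Vielma, and I. Zadik. Mixed-integer convex representability. *Mathematics of Operations Research*, 47:720–749, 2022.
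13. R. Rado. A theorem on general measure. *Journal of the London Mathematical Society*, 21:291–300, 1946.
14. H. D. Sherali and A. Alameddine. A new reformulation-linearization technique for bilinear programming problems. *Journal of Global Optimization*, 2:379–410, 1992.
15. S. A. Vavasis. Approximation algorithms for indefinite quadratic programming. *Mathematical Programming*, 57:279–311, 1992.
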